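# Revisiting the Fixed Points of CD2MP: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing algorithms for the maximum a posteriori (MAP) problem can stall at suboptimal fixed points, so it is useful to know when this cannot happen. Foulds et al. (2011) introduce the CD2MP algorithm for NAND Markov random fields and give two such guarantees. A fixed point is optimal if it decodes unambiguously, and it is dual optimal if the graph is perfect with clique number two. We prove both at once, from a two-case reading of the update rule and weak duality. The proof needs no coloring, no decomposition into components and no property of perfect graphs, and it applies to every triangle-free graph. The same analysis shows that their conjectured extension to all perfect graphs is false, and identifies the perfect graphs for which it holds.

## 1 INTRODUCTION

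The MAP problem for a discrete graphical model can be rewritten as a maximum weight stable set problem (Sanghavi et al., 2009; Jebara, 2009). When the resulting graph is perfect, a linear programming (LP) relaxation with one constraint per maximal clique has the same value as the MAP. It is natural to try to solve this LP by message passing.

Foulds et al. (2011) show that pairwise methods do not suffice, and describe two alternatives. One is an existing subgradient method, whose guarantee comes from general convergence theory. The other is their new algorithm CD2MP, which performs coordinate descent on pairs of cliques in the dual. The subject of this paper is their main result on this algorithm, the optimality of its fixed points (their Theorems 5.1 and 5.2).

Our proof rests on one observation: at a fixed point, the tight nodes of any clique with a positive dual variable form a *maximal* clique of tight nodes. When no three tight nodes form a triangle, an optimal primal solution can then be written down directly.

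Section 2 gives the definitions, and Section 3 reviews the result and the earlier work on it. The proof is in Section 4 and uses no outside results. Section 5, which the proof does not need, treats general perfect graphs. We end with a discussion in Section 6.

## 2 BACKGROUND

### 2.1 Perfect Graphs

All graphs are finite. A graph is *perfect* if the chromatic number of each induced subgraph equals its clique number. It is *strongly perfect* if each nonempty induced subgraph has a stable set that meets all maximal cliques of that subgraph (Berge and Duchet, 1984). Throughout, "maximal" refers to inclusion.

### 2.2 NAND Markov Random Fields

A NAND Markov random field (NMRF) is specified by a graph $G$ and node weights $f_i\ge 0$. Its MAP configurations are the incidence vectors $x$ of stable sets that maximize $f^Tx$. We call this maximum the *MAP value*.

The letters $a,b,c$ denote maximal cliques of $G$, and $x(c)=\sum_{i\in c}x_i$. The clique constrained LP (CC_LP) and its dual are

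$$\max\ f^Tx\quad\text{s.t. } x\ge0,\ \ x(c)\le1\ \text{ for all } c,\tag{1}$$

$$\min\ \sum_c y_c\quad\text{s.t. } y\ge0,\ \ \sum_{c\ni i}y_c\ge f_i\ \text{ for all } i.\tag{2}$$

Node $i$ is *tight* for $y$ if $\sum_{c\ni i}y_c=f_i$. Any feasible $x$ and $y$ satisfy

$$f^Tx\ \le\ \sum_i x_i\sum_{c\ni i}y_c\ =\ \sum_c y_c\,x(c)\ \le\ \sum_c y_c.\tag{3}$$

Equality holds throughout if $x$ is supported on tight nodes and $x(c)=1$ whenever $y_c>0$. In that case both $x$ and $y$ are optimal.

### 2.3 CD2MP

A step of CD2MP takes two distinct overlapping maximal cliques $a,b$ and computes

$$h_i=\max\Big\{0,\ f_i-\sum_{c\ni i,\ c\ne a,b}y_c\Big\},\qquad s_a=\max_{i\in a\setminus b}h_i,\quad s_b=\max_{i\in b\setminus a}h_i,\quad q=\max_{i\in a\cap b}h_i.$$

It then sets $y_a\leftarrow\max\{s_a,\tfrac12(s_a-s_b+q)\}$, and symmetrically for $y_b$. We write this as

$$y_a\leftarrow s_a+\delta,\qquad y_b\leftarrow s_b+\delta,\qquad \delta=\tfrac12\max\{0,\ q-s_a-s_b\}.\tag{4}$$

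A maximal clique $a$ that overlaps no other is a component of $G$, and no step touches it. It is understood to be solved directly, by $y_a=\max_{i\in a}f_i$. The original statements also need this convention, as the graph with a single edge shows.

A *fixed point* is a vector $y$ that follows this convention and is unchanged by every step. Fixed points are feasible for (2), since (4) gives $y_a\ge s_a\ge0$, $y_b\ge s_b\ge0$ and $y_a+y_b\ge q$.

## 3 EARLIER GUARANTEES FOR FIXED POINTS

Theorems 5.1 and 5.2 of Foulds et al. (2011) make the following two assertions about a fixed point $y$.

- **(A)** If no two tight nodes are adjacent, then $y$ is dual optimal, and the incidence vector of the tight nodes is primal optimal and hence a MAP configuration.
- **(B)** If $G$ is perfect with clique number two, then $y$ is dual optimal.

The only earlier proofs we know of are their sketches. These first establish (A), and then use it to reduce (B) to the connected components of tight nodes. Each component is two-colored using perfection, and the larger color class is said to meet every maximal clique that meets the component.

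The last step needs repair. On the path with nodes $1,\dots,6$ and weights $(2,1,1,1,1,2)$, the edge values $y=(2,0,1,0,2)$ form a fixed point. The tight component $\{3,4\}$ meets three edges, and no stable subset of it meets all three. One must also show that the missed edges have $y_c=0$. Our proof avoids the reduction, the components and the coloring, and it needs no separate argument for (A).

We use a certificate with values in $\{0,\frac12,1\}$, which is a well known device. It goes back to the half-integrality of the edge relaxation of the stable set problem (Nemhauser and Trotter, 1974). Kolmogorov and Wainwright (2005) and Globerson and Jaakkola (2007) use such certificates for binary pairwise models, and Sanghavi et al. (2009) attach half-integral vectors to fixed points of max-product.

The closest general result is that of Dlask and Werner (2020). They verify a half-integral certificate, through a long case analysis, for a class of LPs that includes the relaxation of vertex cover. Their theorem requires each coordinate to lie in the relative interior of its set of minimizers for a penalized objective. Fixed points of CD2MP need not satisfy this: an example is $y=(1,1)$ on the path with weights $(0,2,0)$.

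## 4 A SHORT PROOF OF OPTIMALITY

Let $y$ be a fixed point of CD2MP on any graph, and let $T_c$ be the set of tight nodes in $c$.

**Lemma 4.1.** *If $y_a>0$, then $T_a$ is nonempty and is a maximal clique of tight nodes.*

*Proof.* If $a$ overlaps no other maximal clique, its heaviest node is tight. Otherwise, apply (4) to any $b\neq a$ that overlaps $a$.

- If $\delta=0$, then $y_a=s_a>0$. A node attaining $s_a$ is therefore a tight node of $a\setminus b$.
- If $\delta>0$, then $y_a+y_b=q>0$, so a node attaining $q$ is a tight node of $a\cap b$. Also $y_b>s_b$, so no node of $b\setminus a$ is tight.

Thus $T_a$ is nonempty, and $T_a\subsetneq T_b$ holds for no $b$ overlapping $a$. A clique of tight nodes properly containing $T_a$ would extend to such a $b$, so there is none. □

**Theorem 4.2.** *If no three tight nodes form a triangle, then $y$ is dual optimal and the following $x$ is primal optimal:*

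$$x_i=\begin{cases}1&\text{if $i$ is tight and has no tight neighbor,}\\ 1/2&\text{if $i$ is tight and has a tight neighbor,}\\ 0&\text{if $i$ is not tight.}\end{cases}$$

*Proof.* A clique has at most two tight nodes, and if it has two then each has value $1/2$. Hence $x$ is feasible. If $y_a>0$, Lemma 4.1 shows that $T_a$ is either an edge or a single node with no tight neighbor. In both cases $x(a)=1$. Since $x$ is supported on tight nodes, equality holds in (3). □

Both (A) and (B) are special cases, since each hypothesis excludes a tight triangle. Under the hypothesis of (A), $x$ is the incidence vector of the tight nodes, as required.

## 5 GENERAL PERFECT GRAPHS

### 5.1 CD2MP Is Not Optimal for All Perfect Graphs

Foulds et al. (2011) conjecture that (B) holds with no bound on the clique number. It already fails for clique number three.

Consider the prism, which consists of triangles $U=\{u_1,u_2,u_3\}$ and $V=\{v_1,v_2,v_3\}$ joined by the edges $e_k=\{u_k,v_k\}$. It is the complement of the six-cycle, and complements of perfect graphs are perfect (Lovász, 1972). Give every node weight 2, and put $y_c=1$ on all five maximal cliques. Every overlapping pair has $s_a=s_b=1$ and $q=2$, so $y$ is a fixed point of value 5. However, putting 2 on each triangle and 0 elsewhere is feasible and has value 4.

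This fixed point can be reached from the natural initialization $y_c=\max_{i\in c}f_i$, by updating $(U,e_1)$, $(V,e_2)$ and $(U,e_3)$ in that order.

### 5.2 When Every Fixed Point Is Exact

Lemma 4.1 points to the right class of graphs.

**Theorem 5.1.** *A graph $G$ is strongly perfect iff, for all weights $f\ge0$, every fixed point of CD2MP has objective equal to the MAP value.*

*Proof.* Let $G$ be strongly perfect and let $y$ be a fixed point. Choose a stable set of tight nodes that meets every maximal clique of tight nodes, taking the empty set if no node is tight. By Lemma 4.1, its incidence vector satisfies $x(a)=1$ whenever $y_a>0$. Equality therefore holds in (3).

Conversely, let $W$ be a nonempty set of nodes, with induced subgraph $G[W]$. Put $y_c=1$ if $c\cap W$ is a maximal clique of $G[W]$, and $y_c=0$ otherwise. Put $f_i=\sum_{c\ni i}y_c$ for $i\in W$, and $f_i=0$ elsewhere. The convention for cliques that overlap no other is satisfied. For overlapping $a,b$ there are two cases.

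- If $a\cap W=b\cap W$, then $y_a=y_b$, $s_a=s_b=0$ and $q=2y_a$. Hence $\delta=y_a$.
- Otherwise $s_a=y_a$. This is clear when $y_a=0$, and when $y_a=1$ maximality gives a node of $W$ in $a\setminus b$. Likewise $s_b=y_b$. Since $q\le y_a+y_b$, we have $\delta=0$.

So $y$ is a fixed point, and by assumption some stable set has weight $\sum_c y_c$. Removing nodes of weight zero, we may take it inside $W$. Equality in (3) forces it to meet $c\cap W$ whenever $y_c=1$. Every maximal clique of $G[W]$ has this form, so $G$ is strongly perfect. □

### 5.3 Solutions of CC_LP

To relate Theorem 5.1 to dual optimality, we need the integrality of CC_LP on perfect graphs (Lovász, 1972; Chvátal, 1975). Foulds et al. (2011) cite this fact to obtain their remaining theorem, numbered 4.1 there. We include a proof for completeness. It is Lovász's replication argument in a standard weighted form, and we claim no novelty for it.

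**Theorem 5.2.** *If $G$ is perfect, the optimal solutions of CC_LP are the convex combinations of MAP configurations. In particular, the MAP is unique iff every optimal solution is integral.*

*Proof.* Let $N\ge0$ be an integer and let $w\ge0$ be an integer vector with $w(c)\le N$ for all $c$. We show by induction on $\sum_i w_i$ that $w$ is a sum of $N$ incidence vectors of possibly empty stable sets.

If $w$ is binary, color its support with $N$ colors. Otherwise choose $v$ with $w_v\ge2$, and let $\mathbf 1_v$ be its unit vector. By induction $w-\mathbf 1_v=z_1+\dots+z_N$, where we may assume that the stable set $z_1$ contains $v$. Then

$$w-z_1=\mathbf 1_v+z_2+\dots+z_N$$

has weight at most $N-1$ on every clique. The left side shows this for cliques containing $v$, and the right side shows it for the others. Applying induction to $w-z_1$ proves the claim.

Each vertex of the polytope (1) is rational. By the claim it is an average of incidence vectors of stable sets, and so it is one of them. This gives the first statement. The second follows because the midpoint of two distinct binary vectors is not integral. □

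By LP duality, the optimal value of (2) on a perfect graph is therefore the MAP value. So among perfect graphs, the conjecture holds for exactly the strongly perfect ones.

## 6 DISCUSSION

Both optimality guarantees for CD2MP follow from one property of its fixed points: every clique with a positive dual variable contains a maximal clique of tight nodes. Without tight triangles, these maximal cliques are single nodes and edges, and the values $1$ and $1/2$ certify optimality. Perfection plays no part in this argument.

With larger cliques, the condition that matters is strong perfection. It holds for chordal and comparability graphs (Berge and Duchet, 1984), and fails for the prism. Like the original theorems, our results concern fixed points. We have not studied convergence of the iterates, or how often suboptimal fixed points are reached when the weights are random.
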